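# Sharp Worst-Case Hardness of Approximate Inference in Bayesian Invariance Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2025) infer invariant features through a posterior over feature subsets. They approximate it by mean-field variational inference and suggest richer variational families as a way to do better. Assuming NP ≠ RP, we determine how much such families can gain in the worst case. We study linear Gaussian causal models with two environments and many invariant subsets, in which invariance coincides with d-separation. The algorithm is given the graph and all parameters.

Let the prior be uniform on subsets of at most $p^a$ of the $p$ features, for a fixed rational $0<a<1$, and let $B$ be the log size of its support. A point mass at the single cause of the outcome is within KL divergence $(1+o(1))B$ of the posterior. We prove that no polynomial-time method with an efficiently samplable output can guarantee $(1-\epsilon)B$. This holds without hidden variables, both for the limiting posterior and for the plug-in posterior at a suitable polynomial sample size. Inclusion probabilities cannot be estimated within $0.49$ either.

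For the limiting posterior under the uniform prior on all subsets, the best guarantee is $p\log2$ to leading order if hidden variables are allowed. Without them it is still linear in $p$, but at most $(p/3)\log7$.

## 1 Introduction

A set of features is invariant if the law of the outcome given those features is the same in every environment (Peters et al., 2016). Wu et al. (2025) treat this set as a latent variable and derive its posterior. If exactly one set is invariant, the posterior concentrates on it. If several are, the posterior based on the true distributions converges to the prior restricted to them.

The second case is common. The causes of the outcome stay invariant when any non-descendants of the outcome are added, so one irrelevant feature already destroys uniqueness. Wu et al. suggest that the low recall in their two-environment gene study may come from a multimodal posterior that a mean-field family fits poorly. They leave more expressive families to future work.

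We ask how far that program can go. Finding an invariant set is already NP-hard in general (Gu et al., 2025). We remove this obstacle by giving the algorithm the causal graph, in a model where invariance can be read from the graph. Invariant sets can then be tested and found in polynomial time, and listed with polynomial delay (van der Zander et al., 2019). Only the Bayesian task of weighing these sets remains.

We show that this task alone is as hard as it could be. In the worst case, the best efficient approximation is, to leading order, a point estimate. Our contributions are as follows. All lower bounds assume NP ≠ RP.

1. We construct two-environment Gaussian models whose invariant sets encode any hypergraph with bounded edge size, and whose other sets violate invariance by an inverse-polynomial margin.
2. We prove a KL lower bound with the optimal leading constant under a sparse uniform prior. It covers every efficiently computable and samplable approximation, and it applies to the plug-in posterior.
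3. We prove that inclusion probabilities, which Wu et al. threshold to make discoveries, cannot be estimated within $0.49$ in the worst case.
4. For the limiting posterior under the uniform prior on all subsets, we obtain the optimal constant when hidden variables are allowed, and show that it drops when they are not.

Earlier work is discussed in Appendix A.

## 2 Setting and construction

### 2.1 Data from two environments

A model is a directed acyclic graph with a source node $e\in\{1,2\}$, an outcome $y$, $p$ features, and at most $p$ hidden nodes. Given $e$, every other node is a linear function of its other parents plus independent, centered, nondegenerate Gaussian noise. Only the children of $e$ have mechanisms that depend on the environment. The data consist of $n$ independent observations of the features and outcome from each environment.

A *selector* $z$ is a subset of the features. It is *invariant* if the law of $y$ given $x^z$ does not depend on $e$.

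**Definition 1 (Simple model).** A model is *simple* if

- $y$ has exactly one parent, which is a feature; and
- a selector is invariant exactly when it d-separates $e$ from $y$.

We write $z^*$ for the selector consisting of that parent.

### 2.2 The posterior and its approximations

As in the experiments of Wu et al., the prior is uniform on $\mathcal Z=\{z:|z|\le s\}$. Put $B=\log|\mathcal Z|$, with natural logarithms. We study two regimes as $p\to\infty$.

- **Sparse regime.** $s=\lfloor p^a\rfloor$ for a fixed rational $a\in(0,1)$, and there are no hidden nodes. Here $B=(1+o(1))s\log(p/s)$.
- **Flat regime.** $s=p$, and hidden nodes are allowed. Here $B=p\log2$.

Both posteriors that we consider have the form

$$P(z)=W(z)/Z,\qquad Z=\sum_{z\in\mathcal Z}W(z).$$

The *limiting posterior* $\pi$ has $W(z)=\mathbf 1\{z\text{ is invariant}\}$. It is the large-sample limit of the posterior based on the true distributions (Wu et al., Theorem 7).

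The *plug-in posterior* $\hat\pi$ (Wu et al., equation 16) has

$$W(z)=\hat\Lambda(z):=\prod_{e=1}^2\prod_{i=1}^n\frac{\hat p(y_{ei}\mid x^z_{ei})}{\hat p_e(y_{ei}\mid x^z_{ei})}.$$

Here $\hat p$ and $\hat p_e$ are the pooled and per-environment maximum likelihood fits of a linear Gaussian model with an intercept.

**Definition 2 (Efficient method).** An *efficient method* is a randomized polynomial-time algorithm that receives the graph, the rational model parameters and the data. It returns a distribution $q$ over selectors that can be sampled in polynomial time. Observations are read to polynomially many bits. Success probabilities refer to the data and to the randomness of the method.

The form of $q$ is unrestricted. Mixtures, autoregressive networks and Markov chains run for polynomial time all qualify.

**The point estimate.** The simplest efficient method returns $\delta_{z^*}$. Since $W\le1$,

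$$\mathrm{KL}(\delta_{z^*}\|P)=\log Z-\log W(z^*)\le B+O(\log p). \tag{1}$$

For $\pi$ the last term is absent. For $\hat\pi$ the bound holds with probability $1-O(1/p)$ when $n\ge s^3$, by Lemma 2 in Appendix C.

### 2.3 A family of hard models

Start with a set $\mathcal L$ of features called *leaves*, an integer $m\ge1$, and a list of *clauses*. A clause is a tuple $f=(L_{f,1},\dots,L_{f,k_f})$ of subsets of $\mathcal L$, with $2\le k_f\le k$.

Clause $f$ contributes features $g_{f,1},\dots,g_{f,k_f}$, called *gates*. Between gates $j$ and $j+1$ it has a *link* of $m$ *connectors* $h_{f,j,1},\dots,h_{f,j,m}$. The connectors are either all features or all hidden. Let $K=\sum_fk_f$ be the number of gates. One more feature, $x_0$, is the cause of $y$.

Put $H_{f,0}=y$, $H_{f,k_f}=0$, and $H_{f,j}=\sum_i h_{f,j,i}$ otherwise. The structural equations are

$$
\begin{aligned}
x_0&=\xi_{x_0},\qquad y=x_0+\xi_y,\qquad h_{f,j,i}=\xi_{h_{f,j,i}},\\
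g_{f,j}&=H_{f,j-1}-H_{f,j}+\xi_{g_{f,j}},\\
\ell&=\sum_{(f,j):\,\ell\in L_{f,j}}g_{f,j}+\xi_\ell\qquad(\ell\in\mathcal L).
\end{aligned}
$$

In environment 1, every noise variance is 1. In environment 2, the variance is halved on the set $I$ consisting of $x_0$, the last gate of each clause, and the leaves. Thus $I$ is the set of children of $e$. We call this a *clause model*.

A selector *cuts* a link if it contains all its connectors. Clause $f$ is *open* under $z$ if, for some $j$, gates $1,\dots,j-1$ are selected, links $1,\dots,j-1$ are uncut, and one of the following holds:

- **(O1)** gate $j$ is unselected and $z\cap L_{f,j}\ne\emptyset$;
- **(O2)** $j=k_f$ and gate $j$ is selected.

Let $\sigma_e^2(z)$ be the conditional variance of $y$ given $x^z$ in environment $e$.

**Proposition 1.** *Every clause model is simple. A selector $z$ is invariant if and only if $x_0\in z$ and no clause is open. If $z$ is not invariant and $t\ge\max\{|z|,m,K+1\}$, then*

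$$\log\frac{\sigma_1^2(z)}{\sigma_2^2(z)}\ge c_k\,t^{-2k-10},$$

*where $c_k>0$ depends only on $k$.*

Appendix B contains the proof.

For example, a clause of length two with a hidden connector contains the path $y\to g_1\leftarrow h\to g_2\leftarrow e$. Leaving $g_1$ unselected forbids the leaves below $g_1$. Selecting it frees those leaves and forbids the ones below $g_2$. The posterior favors the choice that frees more leaves. With many overlapping clauses, finding the best choices is an independent set problem.

## 3 Theory

We first bound the quality of a full approximation and then that of a single marginal. Finally we examine the role of hidden variables. The proofs are in Appendix C.

**Theorem 1 (Worst-case optimality of the point estimate).** *Assume NP ≠ RP. For every $\epsilon\in(0,1)$ there is an integer $C$, depending only on $\epsilon$, with the following property. For $n=s^C$, no efficient method achieves any one of these guarantees with probability at least $1/2$ on all sufficiently large simple models:*

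1. *in the sparse regime, for either $P=\pi$ or $P=\hat\pi$,*
$$\mathrm{KL}(q\|P)\le(1-\epsilon)B;$$
2. *in the flat regime, $\mathrm{KL}(q\|\pi)\le(1-\epsilon)\,p\log2$;*
3. *in the flat regime, $\mathrm{KL}(q\|\hat\pi)\le(1-\epsilon)\max\{\mathrm{KL}(\delta_{z^*}\|\hat\pi),\,B/2\}$;*
4. *in either regime and for either posterior, $\mathrm{TV}(q,P)\le1-\epsilon$.*

By (1), the leading constants in parts 1 and 2 are optimal. Part 4 shows that the difficulty does not come from the sensitivity of KL divergence to the support of $q$. Since $C$ does not depend on $a$, taking $a<1/C$ gives hard instances with $n<p$.

**Expressiveness is not the obstacle.** The proof only needs the method to succeed on instances where $\pi$ is within KL divergence $\epsilon B$ of a very simple distribution. That distribution fixes some coordinates, draws the others by fair coins, and is conditioned on $|z|\le s$. In the flat regime it is mean-field. A good approximation exists but cannot be found, and enlarging the family does not help.

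**Theorem 2 (Inclusion probabilities).** *Assume NP ≠ RP. There is an absolute integer $C$ such that the following holds for $n=s^C$, in either regime and for either posterior. No randomized polynomial-time algorithm, given any sufficiently large simple model, its data and a feature $v$, estimates $P(v\in z)$ within $0.49$ with probability at least $2/3$.*

In the hard instances, the inclusion probability is, with high probability, within $\exp(-B/10)$ of 0 or of 1. The posterior is nearly certain about the feature, but its verdict cannot be computed efficiently.

The construction also gives a purely graphical result.

**Corollary 1 (Counting d-separators).** *Assume NP ≠ RP and fix $\epsilon\in(0,1/2)$. Consider a DAG with two designated nodes, $p$ other observed nodes, and possibly hidden nodes. No randomized polynomial-time algorithm estimates the number of observed d-separating sets within a factor $2^{(1/2-\epsilon)p}$ with probability at least $2/3$.*

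The exponent is optimal: one can test whether a separator exists and, if so, answer $2^{p/2}$.

**The role of hidden variables.** The sparse regime needs no hidden variables. In part 2 of Theorem 1 they are necessary for the constant, though not for the linear order.

**Theorem 3 (Uniform prior without hidden variables).** *Let $s=p$, and consider simple models without hidden nodes.*

1. *A deterministic polynomial-time algorithm finds a product distribution $q$ with $\mathrm{KL}(q\|\pi)\le(p/3)\log7<0.94\,p\log2$.*
2. *There is $c>0$ such that, unless NP = RP, no efficient method achieves $\mathrm{KL}(q\|\pi)\le cp$ with probability at least $1/2$ on all sufficiently large such models.*

## 4 Discussion

In every clause model, the causal question is easy. The selector $z^*=\{x_0\}$ is the unique smallest invariant set and the intersection of all invariant sets. Yet the posterior over invariant sets can be maximally hard to approximate. Guarantees for scalable Bayesian invariance therefore need assumptions beyond linearity, Gaussianity, knowledge of the graph, and agreement between invariance and d-separation.

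The results have three limitations.

1. They concern worst-case models with many invariant sets. They are consistent with the contraction theorems of Wu et al., which assume uniqueness, and they do not show that the gene data are hard.
2. The exponent $C$ is large, and we have not optimized it.
3. The best constant in Theorem 3 remains open.

## A Related works

Peters et al. (2016) introduced invariant prediction, and Mogensen et al. (2022) study minimal invariant sets through d-separation. The posteriors considered here are due to Wu et al. (2025). Zhang et al. (2026) prove selection consistency for a different Bayesian model of invariance.

The closest lower bound is that of Gu et al. (2025), who show that deciding whether a nontrivial invariant set exists is NP-hard. Their difficulty is locating such a set. In our instances one is supplied with the input, together with the graph that describes all the others. Our bounds also quantify the unavoidable posterior error, with optimal constants in Theorem 1.

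Van der Zander et al. (2019) give polynomial-time algorithms for many separator problems. They also show that finding an inclusion-minimal separator containing a prescribed set is NP-hard. Feng and Guo (2023) show that two-terminal unreliability is #BIS-hard, meaning at least as hard to approximate as counting independent sets in bipartite graphs. In their vertex-failure construction the d-separators are the vertex covers, so the same hardness follows for counting d-separators. Goldberg et al. (2016) prove hardness of approximately counting *minimal* separators in undirected graphs. Corollary 1 counts all observed d-separators, assumes only NP ≠ RP, and gives the optimal exponent.

Dagum and Luby (1993) prove hardness of approximating the conditional probabilities of variables in a discrete Bayesian network. In our Gaussian networks those conditional distributions are easy to compute, and the hard posterior is over sets of variables. Jain et al. (2018) give lower bounds for broad variational families on Ising models.

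We borrow three ideas. Replicating vertices so that counting favors optimal solutions goes back to Jerrum et al. (1986). Amplifying a gap with random tuples is the randomized graph product of Berman and Schnitger (1992). The initial gap is from Dinur et al. (2005). What we add is the Gaussian realization with a margin, the analysis of the two posteriors on it, and the algorithm in Theorem 3.

## B Additional details for Section 2

### B.1 Proof of Proposition 1

**Separation.** Two nodes are d-connected given $z$ exactly when some walk joins them on which the colliders, and no other interior nodes, belong to $z$ (van der Zander et al., 2019, Section 2.1). Suppose that $x_0\in z$ and that such a walk runs from $y$ to $e$. Start it at its last visit to $y$.

The first step cannot go to $x_0$, which would be a selected non-collider. So it goes to the first gate of some clause $f$. Until it first reaches a leaf or $e$, the walk stays among the gates and connectors of $f$. In this stretch, connectors are non-colliders and hence unselected. Every gate visit but the last is a collider visit, so those gates are selected.

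Let the last visit be to gate $j$. The walk has passed through all earlier gates and links. If it now moves to a leaf, gate $j$ is a non-collider and the leaf is a collider, which gives (O1). If it moves to $e$, then $j=k_f$ and gate $j$ is a collider, which gives (O2).

Hence, if $x_0\in z$ and no clause is open, $z$ d-separates $e$ from $y$. It is then invariant by the global Markov property. It remains to prove the variance gap for every other $z$. The gap shows that such a $z$ is not invariant, and therefore not d-separating.

**Equations for the residual.** In environment 1, write

$$\rho=y-\mathbb E_1[y\mid x^z]=\sum_v\gamma_v\xi_v,\qquad u_v=\mathrm{Cov}_1(\rho,v).$$

Let $b_{vw}$ be the structural coefficient of the edge $v\to w$, ignoring the node $e$. Then

$$u_v=\gamma_v+\sum_{w\to v}b_{wv}u_w\ \text{ for all }v,\qquad u_v=0\ \text{ for }v\in z, \tag{2}$$

$$\gamma_v=\sum_{v\to w}b_{vw}\gamma_w\quad\text{for }v\notin z\cup\{y\}. \tag{3}$$

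To see (3), substitute $\xi_w=w-\sum_{v\to w}b_{vw}v$ into $\rho$. The coefficient of every $v\notin z\cup\{y\}$ must vanish.

The variance of $y$ given all other nodes is the reciprocal of one plus the number of clauses. Therefore

$$1/t\le u_y=\sigma_1^2(z)\le2.$$

Put $\eta=\max_{v\in I}|\gamma_v|$. Using the same linear predictor in environment 2 gives $\sigma_2^2(z)\le\sigma_1^2(z)-\eta^2/2$. Thus $\log(\sigma_1^2/\sigma_2^2)\ge\eta^2/4$, and it suffices to show that $\eta=\Omega(t^{-k-5})$. Implicit constants below depend only on $k$.

If $x_0\notin z$, then (3) gives $\gamma_{x_0}=\gamma_y$. By (2), $u_y=2\gamma_{x_0}\le2\eta$, which suffices.

**One clause.** Fix any clause and index its gates by $j$. Let $\nu_j$ be the number of unselected connectors in link $j$, counting hidden ones, and set $\nu_0=\nu_{k_f}=0$.

An unselected connector in link $j$ has $u_h=\gamma_h=\gamma_{j+1}-\gamma_j$. A selected one has $u_h=0$. So (2) becomes

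$$u_j=\gamma_j+\nu_{j-1}(\gamma_j-\gamma_{j-1})+\nu_j(\gamma_j-\gamma_{j+1})+u_y\mathbf 1\{j=1\}.$$

In vector form, $u=J\gamma+u_y\mathbf b$, where $\mathbf b=(1,0,\dots,0)^\top$ and $J$ is the identity plus a weighted path Laplacian. All eigenvalues of $J$ lie in $[1,5t]$, and $J_{jj}\le3t$.

Let $D$ be the set of selected gates. Define $w$ by $w_D=J_{DD}^{-1}\mathbf b_D$ and $w_j=0$ off $D$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse, so $w\ge0$.

By (3), unselected leaves have $\gamma_\ell=0$. Applying (3) again gives $|\gamma_j|\le t\eta$ for $j\notin D$. Solving $u_D=0$ for $\gamma_D$ now yields, entrywise,

$$\gamma=-u_yw+O(t^2\eta),\qquad u=u_y(\mathbf b-Jw)+O(t^3\eta). \tag{4}$$

The nonnegative quantity

$$\mathbf 1\{j=1\}+\nu_{j-1}w_{j-1}+\nu_jw_{j+1}$$

equals $J_{jj}w_j$ if $j\in D$, and equals $(\mathbf b-Jw)_j$ if $j\notin D$. This has two consequences.

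- Every gate of every clause satisfies $u_j\ge-O(t^3\eta)$.
- Suppose gates $1,\dots,j-1$ are selected and links $1,\dots,j-1$ are uncut. By induction, $w_j\ge(3t)^{-j}$ if $j\in D$, and $(\mathbf b-Jw)_j\ge(3t)^{-(j-1)}$ if $j\notin D$.

**An open clause.** Under (O2), the last gate belongs to $I$. The first part of (4) gives $\eta\ge(3t)^{-k}u_y-O(t^2\eta)$.

Under (O1), take $\ell\in z\cap L_{f,j}$. It has at most $t$ parent gates, so (2), (4) and the two consequences give

$$0=u_\ell=\gamma_\ell+\sum_{g\to\ell}u_g\ge(3t)^{-k}u_y-O(t^4\eta).$$

Since $u_y\ge1/t$, both cases give $\eta=\Omega(t^{-k-5})$. ∎

## C Proofs for Section 3

### C.1 Preliminary lemmas

We use two published hardness results. A vertex set is *independent* if it contains no whole edge.

**Fact 1** (Dinur et al., 2005, Lemmas 4.2–4.3, with weights removed by duplicating vertices). *For every $\beta\in(0,1/2)$ there is $k$ such that it is NP-hard to distinguish the following two cases for a $k$-uniform hypergraph on $N$ vertices:*

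- *YES: some independent set has at least $(1-\beta)N$ vertices.*
- *NO: every independent set has at most $\beta N$ vertices.*

**Fact 2** (Chlebík and Chlebíková, 2006). *There is $\beta_0>0$ such that, given a cubic graph on $N$ vertices and a number $\alpha_0$, it is NP-hard to distinguish independence number at least $\alpha_0$ from independence number below $\alpha_0-\beta_0N$.*

**Lemma 1.** *For every set $\mathcal R$ of selectors, $\mathrm{KL}(q\|P)\ge q(\mathcal R)\log(1/P(\mathcal R))-\log2$.*

**Proof.** Apply the data processing inequality to the indicator of $\mathcal R$, and bound its entropy under $q$ by $\log2$. ∎

**Lemma 2 (Plug-in weights).** *In either regime, let $p$ be large and $n\ge s^3$.*

1. *$\hat\Lambda(z)\le1$ for all $z\in\mathcal Z$.*
2. *For any fixed family $\mathcal A\subseteq\mathcal Z$ of invariant selectors, with probability at least $1-12/p$,*
$$\sum_{z\in\mathcal A}\hat\Lambda(z)\ge p^{-17}\sum_{z\in\mathcal A}\exp(-0.6|z|).$$
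3. *Consider a clause model with fixed $k$, with $K\le s$ and $m\le s+1$, and let $n\ge s^{4k+25}$. With probability $1-o(1)$, the non-invariant selectors in $\mathcal Z$ have total weight at most 1.*

**Proof.** Fix $z$ and put $d=|z|+1$. Let $A_1,A_2$ be the per-environment residual sums of squares. The pooled sum is $A_1+A_2+Q$ with $Q\ge0$, and

$$-\log\hat\Lambda(z)=n\log\frac{A_1+A_2+Q}{2\sqrt{A_1A_2}}. \tag{5}$$

This proves part 1.

By joint Gaussianity, $A_e/\sigma_e^2(z)\sim\chi^2_{n-d}$. We use the standard bounds

$$\Pr(|\chi_\nu-\mathbb E\chi_\nu|>\tau)\le2\exp(-\tau^2/2),\qquad\sqrt{\nu-1}\le\mathbb E\chi_\nu\le\sqrt\nu.$$

For part 2, let $z$ be invariant and rescale so that $\sigma_1(z)=\sigma_2(z)=1$. Then $Q\sim\chi_d^2$. Take $\tau^2=2\log p$. With probability at least $1-6/p$,

$$|\sqrt{A_1}-\sqrt{A_2}|\le2\tau,\qquad Q\le(\sqrt d+\tau)^2\le1.1d+11\tau^2,\qquad\sqrt{A_1A_2}\ge0.95n.$$

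On this event, (5) and $\log(1+x)\le x$ give

$$-\log\hat\Lambda(z)\le\frac{1.1d+15\tau^2}{1.9}\le0.6d+16\log p.$$

By Markov's inequality, with probability at least $1-12/p$ the selectors violating this bound carry at most half of $\sum_{\mathcal A}\exp(-0.6|z|)$. Part 2 follows.

For part 3, put $\Delta=s^{-2k-11}$. For large $p$ we have $B\le s^2$, and Proposition 1 gives $\log(\sigma_1^2/\sigma_2^2)\ge\Delta$ for every non-invariant $z\in\mathcal Z$. Take $\tau=2\sqrt B$ and a union bound over $\mathcal Z$. With probability at least $1-4\exp(-B)$, all these selectors satisfy

$$\log(A_1/A_2)\ge\Delta-O(\sqrt{B/n})\ge\Delta/2.$$

Then (5) gives $-\log\hat\Lambda(z)\ge n\log\cosh(\Delta/4)\ge n\Delta^2/64\ge B$. Summing over $\mathcal Z$ proves part 3. ∎

**Conventions.** For Theorems 1 and 2, fix a rational $\beta\in(0,1/100]$, and choose the connectors and an exponent $\omega$ as follows.

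- In the sparse regime, connectors are observed, $m=s+1$, and $\omega=\beta\min\{a,1-a\}$.
- In the flat regime, connectors are hidden, $m=1$, and $\omega=1/2$.

We always take $1\le K\le p^\omega$. Then $K=o(s)$, all but $o(p)$ features are leaves, and no selector in $\mathcal Z$ can cut a link.

Call $S\subseteq\mathcal L$ *admissible* if every clause $f$ has some $L_{f,j}$ disjoint from $S$. Proposition 1 gives two facts.

First, the leaves of any invariant $z\in\mathcal Z$ form an admissible set. Indeed, each clause has an unselected gate, since (O2) fails. At the first such gate $j$ we have $z\cap L_{f,j}=\emptyset$, since (O1) fails.

Conversely, let $S$ be admissible. Let $z_S$ consist of $x_0$ and, in each clause, the gates before the first $j$ with $L_{f,j}\cap S=\emptyset$. Then every member of

$$\mathcal A(S)=\{z_S\cup S':S'\subseteq S\}\cap\mathcal Z$$

is invariant.

We measure a set of leaves by

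$$\psi(S)=\frac{\log\max\{1,|S|/s\}}{\log(p/s)}\ \text{ (sparse)},\qquad\psi(S)=\frac{|S|}{p}\ \text{ (flat)}.$$

Let $\kappa=0.63$ for the plug-in posterior in the flat regime, and $\kappa=1$ in the other three cases.

**Lemma 3 (Weight of a set of leaves).** *Uniformly in $S\subseteq\mathcal L$:*

1. *at most $\exp\{(\psi(S)+\beta+o(1))B\}$ selectors in $\mathcal Z$ have all their leaves in $S$;*
2. *if $S$ is admissible, then $|\mathcal A(S)|\ge\exp\{(\psi(S)-o(1))B\}$;*
3. *for each fixed admissible $S$, we have $\log Z\ge(\kappa\psi(S)-o(1))B$ with probability $1-o(1)$, provided $n\ge s^3$.*

**Proof.** In the flat regime, the count in part 1 is at most $2^{1+K+|S|}$, and $|\mathcal A(S)|=2^{|S|}$. This also gives part 3 for $\pi$. For $\hat\pi$, Lemma 2 gives

$$\log Z\ge|S|\log(1+\exp(-0.6))-o(p)\ge0.63\,|S|\log2-o(p).$$

In the sparse regime, the selectors in part 1 are drawn from a pool of at most

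$$|S|+1+K(s+2)\le5K\max\{s,|S|\}$$

features. A pool of size $D\ge s$ has at most $(3D/s)^s$ subsets of size at most $s$. Part 1 follows because $s\log(15K)\le(\beta+o(1))B$.

Part 2 is immediate if $|S|\le s$. Otherwise put $s'=s-K-1=(1-o(1))s$. Then

$$|\mathcal A(S)|\ge\binom{|S|}{s'}\ge(|S|/s)^{s'},$$

as required. Part 3 follows because Lemma 2 loses a factor of at most $p^{17}\exp(0.6s)=\exp(o(B))$. ∎

### C.2 Encoding a hypergraph

Take a hypergraph from Fact 1, with vertex set $V$ of size $N$. Let $p$ be the least integer with $p^\omega\ge N+K$, where $K$ counts the gates of the clauses specified below. This $p$ is polynomial in $N$. Set $n=s^{4k+25}$. We may assume that $N$ is large, since small instances can be solved directly.

Let $\mathcal L_1\subseteq\mathcal L$ be a set of $M\ge p/2$ leaves. Give each an independent uniform *label* in $V^r$. In the flat regime $r=1$. In the sparse regime $r$ is the least integer with $\beta^r\le s/p$.

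Let $L_v$ be the set of leaves whose label contains $v$. For every hyperedge $\{v_1,\dots,v_k\}$, include the clause $(L_{v_1},\dots,L_{v_k})$. Define

$$\mathcal L(U)=\{\ell\in\mathcal L_1:\text{the label of }\ell\text{ lies in }U^r\},\qquad U(z)=\{v:z\cap L_v\ne\emptyset\}.$$

Three properties follow from the definitions and the two facts above.

- We always have $z\cap\mathcal L_1\subseteq\mathcal L(U(z))$.
- If $z\in\mathcal Z$ is invariant, then $U(z)$ is independent.
- If $U$ is independent, then $\mathcal L(U)$ is admissible for these clauses.

**Lemma 4 (Random labels).** *Fix $U^*\subseteq V$ with $|U^*|\ge(1-\beta)N$. With probability $1-o(1)$,*

$$\psi(\mathcal L(U^*))\ge(1-\beta)M/p-o(1),\qquad\max_{|U|\le\beta N}\psi(\mathcal L(U))\le\beta+o(1).$$

**Proof.** The size of $\mathcal L(U)$ is binomial with parameters $M$ and $(|U|/N)^r$.

In the flat regime, Hoeffding's inequality shows that all $2^N$ sizes are within $p^{4/5}$ of their means, except with probability at most $2^{N+1}\exp(-2p^{3/5})=o(1)$.

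In the sparse regime, $|U|\le\beta N$ makes the mean at most $s$. By a Chernoff bound, all these sizes are at most $2s$, except with probability at most $2^N\exp(-s/3)=o(1)$. Their $\psi$-values are then $o(1)$.

For $U^*$, note that $1-\beta\ge\beta^\beta$ and $\beta^{r-1}>s/p$. The mean is therefore at least

$$M(1-\beta)^r\ge(1-\beta)M(s/p)^\beta\ge0.49\,s\,(p/s)^{1-\beta}.$$

The size is at least half its mean with probability $1-o(1)$. Hence $\psi(\mathcal L(U^*))\ge1-\beta-o(1)$. ∎

Sum Lemma 3(1) over the at most $2^N=\exp(o(B))$ sets $U$ with $|U|\le\beta N$. On the event of Lemma 4, this gives

$$\#\{z\in\mathcal Z:\ z\cap\mathcal L\subseteq\mathcal L_1,\ |U(z)|\le\beta N\}\le\exp\{(2\beta+o(1))B\}. \tag{6}$$

The model and the required bits of its data can be generated in polynomial time with total variation error $o(1)$. We absorb this error into the probabilities below.

### C.3 Proofs of Theorem 1 and Corollary 1

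**Proof of Theorem 1.** Choose $\beta\le\epsilon/100$ and $C=4k+25$, and label every leaf, so that $M=(1-o(1))p$. Suppose an efficient method has one of the stated guarantees.

Given a hypergraph, generate the model and data, run the method, and draw $z\sim q$. Accept if $U(z)$ is independent and has more than $\beta N$ vertices. A NO instance is never accepted. We show that a YES instance is accepted with probability bounded away from zero, which gives NP = RP.

Let $U^*$ be the large independent set, and let $\mathcal R$ be the set of selectors that lead to rejection. Every invariant member of $\mathcal R\cap\mathcal Z$ is counted in (6). Lemmas 2–4 show that, with probability $1-o(1)$,

$$\sum_{z\in\mathcal R\cap\mathcal Z}W(z)\le\exp(3\beta B),\qquad\log Z\ge(\kappa(1-\beta)-o(1))B. \tag{7}$$

In parts 1–3, write the guarantee as $\mathrm{KL}(q\|P)\le(1-\epsilon)T$. In parts 1 and 2, $T=B$ and $\kappa=1$. In part 3, (7) gives $\log Z\ge0.6B$, and Lemma 2 applied to $\{z^*\}$ gives $T=(1+o(1))\log Z$ with probability $1-o(1)$. In each case,

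$$\log(1/P(\mathcal R))\ge\log Z-3\beta B\ge(1-6\beta)T.$$

Whenever the method also meets its guarantee, Lemma 1 yields

$$q(\mathcal R)\le\frac{1-\epsilon}{1-6\beta}+o(1)\le1-\epsilon/2.$$

In part 4, the same conclusion follows from $q(\mathcal R)\le P(\mathcal R)+\mathrm{TV}(q,P)$ and $P(\mathcal R)=o(1)$. The acceptance probability is therefore at least $\epsilon/4-o(1)$. ∎

On these YES instances, Lemma 3(2) shows that the uniform distribution on $\mathcal A(\mathcal L(U^*))$ has KL divergence at most $(\beta+o(1))B$ to $\pi$. This proves the remark following Theorem 1.

**Proof of Corollary 1.** Use the same models in the flat regime. With probability $1-o(1)$, the number of observed d-separators is at least $2^{(1-2\beta)p}$ on a YES instance, by (7). It is at most $2^{3\beta p}$ on a NO instance, by (6). Comparing the estimate with $2^{p/2}$ distinguishes the two cases. Hence NP ⊆ BPP, which implies NP = RP (Ko, 1982). ∎

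### C.4 Proof of Theorem 2

Take $\beta=1/100$ and $C=4k+25$. Leave a set $\mathcal L_0$ of leaves unlabelled, of size $\lceil s(p/s)^{1/4}\rceil$ in the sparse regime and $\lceil p/4\rceil$ in the flat regime. Label the remaining leaves $\mathcal L_1$. Then

$$\psi(\mathcal L_0)=1/4+o(1),\qquad M/p\ge3/4-o(1).$$

Add the clause $(\mathcal L_0,\mathcal L_1)$, and let $v$ be its first gate. An invariant selector in $\mathcal Z$ that omits $v$ has no leaf in $\mathcal L_0$. One that contains $v$ has no leaf in $\mathcal L_1$. The set $\mathcal L_0$ is admissible, and so is $\mathcal L(U)$ for every independent $U$.

The following bounds hold with probability $1-o(1)$. They include the non-invariant selectors, whose total weight is at most 1.

On a YES instance, Lemma 3(1) bounds the weight of $\{z:v\in z\}$ by $\exp\{(0.26+o(1))B\}$. Lemmas 3(3) and 4 give

$$\log Z\ge(0.63\cdot0.99\cdot0.75-o(1))B\ge0.46B.$$

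Thus $P(v\in z)\le\exp(-B/10)$.

On a NO instance, (6) bounds the weight of $\{z:v\notin z\}$ by $\exp\{(0.02+o(1))B\}$. Lemma 3(3) applied to $\mathcal L_0$ gives $\log Z\ge0.15B$. Thus $P(v\in z)\ge1-\exp(-B/10)$.

Comparing the estimate with $1/2$ distinguishes the two cases with probability at least $2/3-o(1)$. So NP ⊆ BPP, and hence NP = RP. ∎

### C.5 Proof of Theorem 3

**Part 1.** Write $\mathrm{An}(S)$ for $S$ together with its ancestors. In the *moral graph* on an ancestrally closed set, two nodes are adjacent if both lie in $\{c\}\cup\mathrm{pa}(c)$ for some node $c$ of that set. A selector $z$ d-separates $e$ and $y$ exactly when it separates them in the moral graph on $\mathrm{An}(z\cup\{e,y\})$ (Lauritzen et al., 1990).

A *pattern* specifies, for at most three features, whether each is selected. It is *forbidden* if no invariant selector agrees with it. This can be tested in polynomial time (van der Zander et al., 2019, Proposition 2).

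Greedily choose a maximal collection of forbidden patterns on disjoint sets of features, and let $b$ be their number. There are then at most $2^p(7/8)^b$ invariant selectors. Let $T$ be the set of features in none of these patterns. We have $|T|\ge p-3b$, and no pattern on $T$ is forbidden. Let $G'$ be the moral graph on $A=\mathrm{An}(T\cup\{e,y\})$.

The nodes $e$ and $y$ are not adjacent in $G'$. Otherwise they would have a common child with a descendant $w\in T$, and selecting $w$ would be a forbidden pattern. Here a node counts as its own descendant.

Next, no $v\in T$ is adjacent to both $e$ and $y$. Suppose otherwise, and let the two edges arise from nodes $c_1,c_2\in A$. These cannot both equal $v$, since $e$ and $y$ would then be adjacent. Each $c_i\ne v$ is a child of $v$ and has a descendant $w_i\in T\cup\{y\}$, with $w_i\ne v$ by acyclicity. Consider the pattern that omits $v$ and selects those $w_i$ that lie in $T$. For any selector agreeing with it, the relevant moral graph contains the unblocked path $e-v-y$. The pattern is forbidden, a contradiction.

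One of $e,y$ therefore has at most $|T|/2$ neighbors in $T$. Remove those neighbors from $T$ to obtain $T'$. Let $q$ select every feature in $A\setminus T'$, no feature outside $A$, and each feature in $T'$ by a fair coin.

Every draw contains all neighbors in $G'$ of one of $e,y$, and its moral graph is a subgraph of $G'$. So every draw is invariant, and

$$\mathrm{KL}(q\|\pi)\le p\log2-b\log(8/7)-\tfrac12\max\{p-3b,0\}\log2.$$

The right side is largest at $b=p/3$, where it equals $(p/3)\log7$.

**Part 2.** Take a cubic graph with $N$ vertices and independence number $\alpha$. Give each vertex $v$ its own set $L_v$ of $N$ leaves. For each edge $\{v,w\}$, include the clause $(L_v,L_w)$ with $m=N$ observed connectors. There are $3N$ gates, and $p=(5/2+o(1))N^2$.

Let $S$ be the set of leaves of a maximum independent set. Adding any subset of $S$ and any connectors to $z_S$ leaves every clause closed. Hence

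$$Z\ge2^{N(\alpha+3N/2)}.$$

Define $U(z)$ as before, and let $i(U)$ count the edges inside $U$. An invariant selector with $U(z)=U$ must cut the links of all these edges. The number of such selectors is therefore at most

$$2^{3N}\,2^{N(|U|+3N/2-i(U))}.$$

Let $\mathcal R=\{z:|U(z)|-i(U(z))<\alpha-\beta_0N\}$. Summing over $U$ gives, for large $N$,

$$\pi(\mathcal R)\le2^{4N-\beta_0N^2}\le\exp(-\beta_0p/4).$$

Set $c=\beta_0/10$. If $\mathrm{KL}(q\|\pi)\le cp$, Lemma 1 gives $q(\mathcal R)\le1/2$ for large $N$. So a draw falls outside $\mathcal R$ with overall probability at least $1/4$. Deleting one endpoint of each edge inside $U(z)$ then leaves an independent set of size at least $\alpha-\beta_0N$. This set can be verified, so Fact 2 gives NP = RP. ∎
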